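\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pmone}{\{\pm1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mse}{\mathrm{mse}}

\title{Verifying Data Attribution with an Optimal Number of Retrainings}
\author{Claude}
\date{Autonomous unpublished manuscript}

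\begin{document}
\maketitle

\begin{abstract}
Data attribution scores are expensive to compute, so the party that relies on them is often not the party that produced them. \citet{KPN} showed that a Verifier, helped by an untrusted Prover, can check with confidence $1-\delta$ that proposed scores have mean squared error within $\eps$ of optimal, using $O(\log(1/\delta)/\eps^2)$ model retrainings. We determine the optimal cost of this task. For every fixed subsampling rate $p$, it is
\[
\Theta\Big(\sqrt{\log(1/\eps)/\eps}\,\cdot\,\log(1/\delta)\Big).
\]
We also determine the dependence on $p$ up to absolute constants; the worst case over $p$ is $\Theta(\log(1/\delta)/\eps)$. Two messages suffice for the upper bound, and the lower bound holds for black-box Verifiers with any number of messages. With three messages and fixed $p$, the optimal cost is attained while asking the Prover for only $O(\eps^{-1-c}\log(1/\delta))$ extra retrainings, for any constant $c>0$ and any dataset size. With no interaction and fixed $p$, $\widetilde O(1/\eps)\log(1/\delta)$ retrainings suffice. The exponent $1$ in these last two bounds cannot be lowered.
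\end{abstract}

\section{Introduction}

Data attribution explains a model's behavior by assigning a score to each training example. Retraining-based methods, such as empirical influence \citep{FZ} and datamodels \citep{Ilyas}, obtain these scores by training a very large number of models on random subsets of the data. A data contributor who is paid according to the scores cannot repeat that computation, and has reason to doubt the party who ran it. \citet{KPN} proposed to resolve this with an interactive proof, and gave one in which the contributor's number of retrainings does not depend on the size of the dataset. Each retraining is still costly, which leads to the question studied here:
\begin{quote}
\centering\emph{How few models must a Verifier train to be convinced that attributions are nearly optimal?}
\end{quote}

\paragraph{The Result, in a Nutshell.}
We answer this question up to an absolute constant factor. At a fixed subsampling rate, the dependence on the accuracy $\eps$ falls from $1/\eps^2$ to $\sqrt{\log(1/\eps)/\eps}$, with the same assumptions and the same number of messages. No protocol that treats training as a black box does better.

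\paragraph{Predictive Training Data Attribution.}
Encode a subset of a dataset $S$ of size $N$ by $x\in\pmone^N$, and let $f(x)$ be a bounded statistic of the model trained on that subset. Let $\cB_p$ be the distribution that includes each example independently with probability $p$. An attribution vector $\ba\in\R^{N+1}$ defines the predictor $g_\ba(x)=a_0+\sum_ia_ix_i$, with mean squared error (MSE)
\[
\mse(\ba)=\E_{x\sim\cB_p}\big(f(x)-g_\ba(x)\big)^2 .
\]
Write $\Phi(S)$ for the minimizer. The Verifier wants to know that the sub-optimality $\err(\ba)=\mse(\ba)-\mse(\Phi(S))$ is at most $\eps$.

\paragraph{Earlier Protocols and Their Cost.}
\citet{KPN} work in the PAC-verification framework of \citet{GRSY}; see also \citet{Gur}. They estimate the two terms of $\err(\ba)$ separately. The Verifier estimates $\mse(\ba)$ with $O(1/\eps^2)$ retrainings. The optimal MSE comes from the residual estimator of \citet{Saunshi}, whose $O(1/\eps^3)$ retrainings are delegated to the Prover and spot-checked. We know of no better bound in the literature for this problem.

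Related work on proofs of proximity shows how to certify a single average to within $\pm g$ using $O(1/g)$ Verifier queries \citep{RVW,AGR}. \citet{CMP} achieve this with $O(1/g^2)$ Prover queries and prove matching lower bounds, and \citet{Azar} treat multiplicative error. \citet{CKX} give proof systems for general oracle computations, provided that these tolerate a small fraction of wrong oracle answers.

\paragraph{Why Not Certify the MSE?}
The MSE is an average, so these protocols apply to it. However, by the lower bound of \citet{CMP}, certifying an average to within $\pm\eps$ takes $\Omega(1/\eps)$ queries. To go below $1/\eps$ we must avoid estimating either term of $\err(\ba)$.

\paragraph{A Better Quantity to Verify.}
Let $\Pi$ be the orthogonal projection of $L^2(\cB_p)$ onto the affine functions. By Pythagoras,
\begin{equation}\label{eq:pyth}
\err(\ba)=\|\Pi(f-g_\ba)\|^2 .
\end{equation}
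So it suffices to certify a \emph{norm} to within about $\sqrt\eps$. This norm is also insensitive to lies. For fixed $p$, changing $f$ on a $\gamma$ fraction of inputs moves $\Pi f$ by only $O(\gamma\sqrt{\log(1/\gamma)})$; this is the level-1 inequality \citep[Section 5.4]{OD}. One may therefore hope to tolerate a fraction $\gamma\approx\sqrt{\eps/\log(1/\eps)}$ of false answers, and a larger fraction is exposed by about $1/\gamma$ spot-checks.

\subsection{Contributions}

\textbf{Technical contributions.}
We give two protocols that realize this plan. The first has two messages. Its challenges are the $O(N/\eps)$ training runs from which the Prover can compute the attributions in the first place. The second is meant for a Prover who obtained the attributions more cheaply. It hashes the dataset into a few buckets, which makes the number of challenges independent of $N$. Table~\ref{tab:results} lists the costs.

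\textbf{Optimality.}
We prove a lower bound that matches the Verifier's cost in $\eps$, $\delta$ and $p$ simultaneously. In particular, the factor $\sqrt{\log(1/\eps)}$ is necessary.

\begin{table}[H]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Messages & Verifier retrainings & Challenges to the Prover\\
\midrule
\citet{KPN} & 1 & $O(\eps^{-3})$ & none\\
\citet{KPN} & 2 & $O(\eps^{-2})$ & $O(\eps^{-3})$\\
\midrule
Corollary~\ref{cor:nonint} & 1 & $O(\eps^{-1}\log^5(1/\eps))$ & none\\
Theorem~\ref{thm:main}(a) & 2 & $O(\sqrt{\log(1/\eps)/\eps})$ & $O(N/\eps)$, which also yield $\ba$\\
Theorem~\ref{thm:main}(b) & 3 & $O(\sqrt{\log(1/\eps)/\eps})$ & $O(\eps^{-1-c})$, any fixed $c>0$\\
Theorem~\ref{thm:lower} & any & $\Omega(\sqrt{\log(1/\eps)/\eps})$ & $\Omega(1/\eps)$ for both parties together\\
\bottomrule
\end{tabular}
\caption{Costs for fixed $p$ and $\delta$.}\label{tab:results}
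\end{table}

\textbf{Ideas taken from earlier work.}
The overall design, in which a robust estimator is delegated and spot-checked, is that of \citet{KPN}. Our robustness lemma is a form of the resilience property of \citet{SCV}, and our tail bound has the dependence on $p$ found by \citet{KS}. The hashing step draws on norm sketches \citep{AMS,CCF} and on random partitions in junta testing \citep{FKRSS}. Approximating the linear projection by a signed combination of noise operators goes back to \citet{Pisier}; related extrapolations appear in \citet{DMN} and \citet{Saunshi}.

\section{Formal Framework and Main Theorem}\label{sec:framework}

\textbf{Communication and shared resources.}
The Verifier $\sV$ and the Prover $\sP$ exchange messages of unrestricted length. Both know $N,p,\eps,\delta$, and both can evaluate $f:\pmone^N\to[-b,b]$. As in the analysis of \citet{KPN}, training is reproducible once its seed is fixed, so $f$ is deterministic. One evaluation of $f$ is one \emph{retraining}, and the cost of a party is its number of retrainings. The Verifier learns about $f$ only from these evaluations and from the Prover. At the end it outputs either a vector or $\mathrm{abort}$.

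\textbf{Normalization.}
Replacing $f$ by $f/b$ and $\eps$ by $\eps/b^2$, we take $b=1$. Replacing $x$ by $-x$ if necessary, we take $0<p\le1/2$. Throughout, $\eps\in(0,1)$, $\delta\in(0,1/2]$, and logarithms are natural. Implied constants in theorems and proofs are absolute.

\subsection{The Protocol Guarantees}

\begin{definition}[PAC verifier; \citealp{GRSY,KPN}]\label{def:pac}
A pair $(\sV,\sP)$ is an \emph{$(\eps,\delta)$-PAC verifier} if the following hold for every $f:\pmone^N\to[-1,1]$.
\begin{itemize}[nosep]
\item \textbf{Completeness.} When talking to $\sP$, the Verifier outputs a vector with $\err\le\eps$ with probability at least $1-\delta$.
\item \textbf{Soundness.} When talking to any Prover, however powerful, the Verifier outputs a vector with $\err>\eps$ with probability at most $\delta$.
\end{itemize}
We call it \emph{tolerant} if $\sP$ may submit any $\ba$ with $\err(\ba)\le\eps/4$, and $\sV$ then outputs that same $\ba$ with probability at least $1-\delta$.
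\end{definition}

\begin{remark}[The intercept]
\citet{KPN} write the predictor as $\langle\ba,x\rangle$, while their formula for the optimal MSE is the one for predictors with an intercept. The optimal Verifier cost has the same order under both conventions. For the upper bounds, $\sV$ can project an accepted $g_\ba$ onto the span of $x_1,\dots,x_N$. This needs no retraining, and orthogonal projection does not increase distances. Our proof of Theorem~\ref{thm:lower}(a) covers both conventions as written.
\end{remark}

\subsection{Main Theorem}

Define
\[
\Lambda(p,\eps)=\min\left\{\frac1\eps,\ \sqrt{\frac{\log(e/\eps)}{\eps\,p\log(e/p)}}\right\}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
For all $N,p,\eps,\delta$ there are tolerant $(\eps,\delta)$-PAC verifiers with the following costs.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Two messages.} The Verifier performs $O(\Lambda(p,\eps)\log(1/\delta))$ retrainings. The honest Prover needs $O(N\log(1/\delta)/\eps)$ retrainings in total, including those used to compute the attributions.
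\item \textbf{Three messages.} For any integer $r\ge1$, the Verifier performs $O(r^4\Lambda(p,\eps)\log(1/\delta))$ retrainings. The honest Prover, given its attributions, performs $O(r^5p^{-1}\eps^{-1-1/r}\log(1/\delta))$ retrainings.
\end{enumerate}
\end{theorem}

\begin{corollary}[No interaction]\label{cor:nonint}
There is a tolerant $(\eps,\delta)$-PAC verifier in which the only message is $\ba$ and the Verifier performs $O\big(\log^5(e/\eps)\log(1/\delta)/(p\eps)\big)$ retrainings.
\end{corollary}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\eps\le2^{-18}$ and $\delta\le1/8$, and let $N$ be sufficiently large in terms of $p,\eps,\delta$. The following hold for any number of messages.
\begin{enumerate}[label=(\alph*)]
\item For every $(\eps,\delta)$-PAC verifier there is an $f$ on which the Verifier, talking to the honest Prover, performs $\Omega(\Lambda(p,\eps)\log(1/\delta))$ retrainings in expectation.
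\item In every tolerant $(\eps,\delta)$-PAC verifier whose honest Prover is given only $\ba$ and black-box access to $f$, the two parties together perform $\Omega(\log(1/\delta)/\eps)$ retrainings in the worst case.
\end{enumerate}
\end{theorem}

We have not tried to optimize constants. We leave open whether the factor $1/p$ in Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:nonint} can be removed, and whether the costs of Theorem~\ref{thm:main}(b) can be achieved with two messages.

\textbf{Scalability to Multiple Attribution Tasks.}
For $Z$ outputs of the same trained model, the Verifier of \citet{KPN} pays an extra factor polylogarithmic in $Z$. In our interactive protocols the Verifier's number of retrainings does not depend on $Z$ (Appendix~\ref{app:multi}).

\section{A Simple Two-Message Protocol}\label{sec:simple}

Let $1,\phi_1,\dots,\phi_N$ be the standard orthonormal basis of the affine functions (Appendix~\ref{app:prelim}), and put $\psi(x)=(1,\phi_1(x),\dots,\phi_N(x))$. The coefficient vector of $\Pi f$ is the mean $\E[f(x)\psi(x)]$. This suggests the following protocol.
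\begin{enumerate}
\item \textbf{Verifier.} Send $O(\log(1/\delta))$ batches, each of $O(N/\eps)$ subsets drawn from $\cB_p$.
\item \textbf{Prover.} Return the value of $f$ on each subset, together with $\ba$.
\item \textbf{Verifier (decision).} Recompute $O(\Lambda\log(1/\delta))$ randomly chosen values, and abort on any mismatch. Estimate $\E[f\psi]$ from each batch using the reported values. Accept if most estimates are within $\frac34\sqrt\eps$ of the coefficient vector of $g_\ba$.
\end{enumerate}

\textbf{Informal Analysis.}
The Prover chooses where to lie after seeing the subsets, so we need the level-1 inequality to hold for the sample, in every direction at once. Lemma~\ref{lem:robust} shows that $O(N/\eps)$ samples are enough for this. That is the same order as is used to estimate the mean when nobody lies.

\textbf{Motivation for a Third Message.}
A Prover who used sparse regression or a gradient-based method may be unwilling to train $N/\eps$ models. If $\ba$ is announced first, the Verifier only needs the norm of the fixed function $\Pi(f-g_\ba)$, and a norm can be read from a random sketch of low dimension.

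\section{An Improved Protocol with Few Challenges}\label{sec:improved}

The Verifier places each training example $i$ in a random bucket $j(i)\in[D]$ and gives it a random position $u_i$ on the circle $\T=\R/\mathbb Z$. A point $z\in\T^D$ selects a subset: example $i$ is included when $z_{j(i)}+u_i$ lies in a fixed arc of length $p$. In this way any function $h$ on $\pmone^N$ becomes a function on $\T^D$. The \emph{sketch} of $h$ consists of the mean of this function and its first $O(1/p)$ Fourier coefficients along each coordinate axis. To allow a smaller $D$, we first apply to $h$ a combination of noise operators that erases degrees $2,\dots,2r-1$.

\begin{itemize}[leftmargin=5mm]
\item \textbf{Round 0 ($\sP\to\sV$): Claim.} The Prover sends $\ba$.
\item \textbf{Round 1 ($\sV\to\sP$): Challenges.} The Verifier draws $O(\log(1/\delta))$ independent sketches. For each one it sends a batch of subsets from which that sketch of $f$ can be estimated.
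\item \textbf{Round 2 ($\sP\to\sV$): Response.} The Prover returns the values of $f$.
\item \textbf{Round 3 ($\sV$): Verification.} The Verifier spot-checks as before. It accepts if, in most batches, the estimated sketch of $f$ is within $\frac34\sqrt\eps$ of the sketch of $g_\ba$.
\end{itemize}

\subsection{Proof Sketch of the Main Theorem}

Both protocols are instances of Algorithm~\ref{alg:main}. The complete proof is in Appendices~\ref{app:prelim}--\ref{app:proof}.

\textbf{Completeness.}
Because of the random positions, the sketch nearly preserves the norm of an affine function. A term of degree $k$ contributes in proportion to the probability that a certain $k$-step random walk on $\mathbb Z^D$ ends on a coordinate axis. For $k\ge2r$ this probability is at most $(16r/D)^r$. With $D=O(r\eps^{-1/r})$, the sketch of $f-g_\ba$ therefore has norm close to $\sqrt{\err(\ba)}$.

\textbf{Soundness.}
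If the fraction of false answers is much more than $1/\Lambda$, a spot-check finds one. Otherwise most batches contain few false answers. The sketch is a mean against features that are independent across buckets, so it satisfies a level-1 inequality of its own. A few false answers then move it by only a small multiple of $\sqrt\eps$.

\textbf{Efficiency.}
The sketch of $g_\ba$ has a closed form, so the spot-checks are the Verifier's only retrainings.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Harmonic Analysis on the Biased Cube}

We write $\|\cdot\|$ for the norm of $L^2(\cB_p)$ and $|\cdot|$ for the Euclidean norm. Let
\[
\phi_i(x)=\frac{\mathbf 1[x_i=1]-p}{\sqrt{p(1-p)}},\qquad \phi_U=\prod_{i\in U}\phi_i\quad(U\subseteq[N]).
\]
The $\phi_U$ form an orthonormal basis, and $\phi_i^2\le1/p$. We expand $h=\sum_U\hat h_U\phi_U$; the projection $\Pi$ keeps the terms with $|U|\le1$.

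For $\rho\in[0,1]$, a \emph{$\rho$-noisy copy} of $x$ keeps each coordinate independently with probability $\rho$, and otherwise redraws it with bias $p$. Let $T_\rho h(x)$ be the expectation of $h$ at a $\rho$-noisy copy of $x$. Then $T_\rho\phi_U=\rho^{|U|}\phi_U$, with $0^0=1$.

\subsection{Probabilistic Tools}

We use the standard symmetrization and contraction inequalities \citep{LT} in the following form. Let $\psi_1,\dots,\psi_n$ be independent copies of a square-integrable random vector $\psi$, let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $\zeta:\R\to\R$ be $1$-Lipschitz with $\zeta(0)=0$. Then
\begin{equation}\label{eq:contraction}
\E\sup_{|v|\le1}\Big(\frac1n\sum_t\zeta(\langle v,\psi_t\rangle)-\E\zeta(\langle v,\psi\rangle)\Big)
\le2\,\E\Big|\frac1n\sum_t\sigma_t\psi_t\Big|\le2\sqrt{\E|\psi|^2/n}.
\end{equation}

The next lemma is our version of the level-1 inequality. For $\eta\in(0,1)$ put
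\[
\tau_p(\eta)=\min\left\{\frac1\eta,\ 1+6\sqrt{\frac{\log(2/\eta)}{p\log(e/p)}}\right\}.
\]
For $B\ge1$ we have $\log B\le(B^2-1)/2\le(B^2-1)\log(2/\eta)$, and hence
\begin{equation}\label{eq:scale}
\tau_p(\eta/B)\le B\,\tau_p(\eta).
\end{equation}

\begin{lemma}[Tail bound]\label{lem:tail}
Let $\xi=(1,\xi_1,\dots,\xi_D)$, where the $\xi_j$ are independent random vectors with mean zero, identity covariance and $|\xi_j|^2\le1/p$. For every $v$ with $|v|\le1$,
\[
\E\big(|\langle v,\xi\rangle|-\tau_p(\eta)\big)_+\le\eta .
\]
\end{lemma}

\begin{proof}
We check each of the two terms in the minimum. For the first, use $(|y|-1/\eta)_+\le\eta y^2$ and $\E\langle v,\xi\rangle^2\le1$.

For the second, put $M=p^{-1/2}$ and $\ell=1+\log M$, so that $\frac12\log(e/p)\le\ell\le M$. Let $Y$ have mean zero, variance one and $|Y|\le M$. If $|t|M\le\ell$, then
\[
\E e^{tY}\le1+\tfrac12t^2e^{|t|M}\le1+\tfrac e2t^2M\le\exp(2t^2M^2/\ell).
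\]
If $|t|M>\ell$, then $\E e^{tY}\le e^{|t|M}\le\exp(t^2M^2/\ell)$. So $\E e^{tY}\le e^{st^2}$ for all real $t$, where $s=4/(p\log(e/p))$.

Write $v=(v_0,v_1,\dots,v_D)$ and $W=\sum_{j\ge1}\langle v_j,\xi_j\rangle$. Apply the last bound to $Y=\langle v_j,\xi_j\rangle/|v_j|$ for each nonzero $v_j$. Independence gives $\E e^{tW}\le e^{st^2}$, so $\Pr[|W|>y]\le2e^{-y^2/(4s)}$. Take $y=3\sqrt{s\log(2/\eta)}$. By Cauchy--Schwarz and $\E W^2\le1$,
\[
\E(|W|-y)_+\le\Pr[|W|>y]^{1/2}\le\sqrt2\,e^{-y^2/(8s)}\le\eta .
\]
Finally, $|\langle v,\xi\rangle|\le1+|W|$, and $1+y$ is the second term in the minimum.
\end{proof}

\section{Estimating the Norm of the Linear Part}\label{app:probes}

The following definition lists what the protocol needs from a sketch.

\begin{definition}[Probe]\label{def:probe}
A \emph{probe} consists of a random seed $\omega$ and, for each $\omega$, a distribution of pairs $(X,\psi)$, where $X\in\pmone^N$ and $\psi$ is a real vector. Neither depends on $f$. The \emph{sketch} of a function $h$ is $A_\omega h=\E[h(X)\psi\mid\omega]$. The probe is an \emph{$(\eta,\nu,\tau)$-probe} if:
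\begin{enumerate}[label=(P\arabic*),leftmargin=12mm]
\item $\E[|\psi|^2\mid\omega]\le\nu$ for every $\omega$;
\item $\E[(|\langle v,\psi\rangle|-\tau)_+\mid\omega]\le\eta$ for every $\omega$ and every $|v|\le1$;
\item for every $h$ with $\|h-\Pi h\|\le1$, with probability at least $15/16$ over $\omega$,
\begin{equation}\label{eq:faithful}
\big|\,|A_\omega h|-\|\Pi h\|\,\big|\le\tfrac1{10}\|\Pi h\|+\eta .
\end{equation}
\end{enumerate}
\end{definition}

\subsection{The Direct Probe}

The \emph{direct probe} has no seed. It draws $X\sim\cB_p$ and sets $\psi=(1,\phi_1(X),\dots,\phi_N(X))$. Then $Ah$ is the coefficient vector of $\Pi h$, so $|Ah|=\|\Pi h\|$ for all $h$ simultaneously. By Lemma~\ref{lem:tail}, it is an $(\eta,N+1,\tau_p(\eta))$-probe for every $\eta\in(0,1)$.

\subsection{The Hashed Probe}

\begin{lemma}[Hashed probe]\label{lem:hashed}
For every integer $r\ge1$ and every $\eta\in(0,1)$ there is an $(\eta,\nu,\tau)$-probe with $\nu=O(r^5\eta^{-2/r}/p)$ and $\tau=O(r^4\tau_p(\eta))$.
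\end{lemma}

The proof uses two auxiliary lemmas. The first handles degrees below $2r$, and the second handles the rest.

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $d=2r-1$. There are $\rho_0,\dots,\rho_d\in[0,1]$ and reals $c_0,\dots,c_d$ such that $L=\sum_s|c_s|$ lies in $[1,8r^2]$ and
\[
\sum_sc_s\rho_s^k=1\quad(k=0,1),\qquad\sum_sc_s\rho_s^k=0\quad(2\le k\le d).
\]
\end{lemma}

\begin{proof}
Let $\rho_s=(1-\cos(s\pi/d))/2$, so that $0=\rho_0<\dots<\rho_d=1$. Let $P_0,\dots,P_d$ be the Lagrange basis polynomials for these nodes, and put $c_s=P_s(0)+P_s'(0)$. Every polynomial $P$ of degree at most $d$ satisfies $\sum_sc_sP(\rho_s)=P(0)+P'(0)$. This gives the stated identities, and $L\ge1$.

We have
\[
P_0'(0)=-\sum_{m\ge1}\frac1{\rho_m},\qquad
P_s'(0)=\frac1{\rho_s}\prod_{m\ne0,s}\frac{\rho_m}{\rho_m-\rho_s}\quad(s\ge1),
\]
so $P_s'(0)$ has sign $(-1)^{s+1}$ for every $s$. Let $C(t)$ be the degree-$d$ Chebyshev polynomial evaluated at $1-2t$. Then $C(\rho_s)=(-1)^s$ and $C'(0)=-2d^2$. Hence $\sum_s|P_s'(0)|=-C'(0)=2d^2$. Since $P_s(0)=\mathbf 1[s=0]$, we get $L\le1+2d^2\le8r^2$.
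\end{proof}

\begin{lemma}[Random walk]\label{lem:walk}
Let $Y_k\in\mathbb Z^D$ be a sum of $k$ independent steps $\ell\be_j$, where $j$ is uniform in $[D]$ and $\ell$ is a nonzero random integer independent of $j$. If $k\ge2r$, then $Y_k$ has at most one nonzero coordinate with probability at most $(16r/D)^r$.
\end{lemma}

\begin{proof}
Condition on $Y_{k-2r}$, and let $I$ be its support. If $|I|>2r+1$, at least two coordinates of $I$ are untouched by the last $2r$ steps, and the event cannot occur.

Suppose $|I|\le2r+1$. Call one of the last $2r$ steps \emph{stale} if its axis lies in $I$ or was used by an earlier one of these steps. Given the past, a step is stale with probability at most $4r/D$. So the probability of at least $r$ stale steps is at most $\binom{2r}r(4r/D)^r\le(16r/D)^r$.

If at most $r-1$ steps are stale, then at least $r+1$ distinct axes outside $I$ are used, and at most $r-1$ of them are used again. Thus two axes outside $I$ are used exactly once, and $Y_k$ is nonzero on both.
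\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hashed}]
\textbf{The arc.}
Define $\chi:\T\to\pmone$ to be $1$ exactly on $[-p/2,p/2)$, and put $\varphi=(\mathbf 1[\chi=1]-p)/\sqrt{p(1-p)}$. Its Fourier coefficients are
\[
\hat\varphi(0)=0,\qquad\hat\varphi(\ell)=\frac{\sin(\pi\ell p)}{\pi\ell\sqrt{p(1-p)}}\quad(\ell\ne0).
\]
By Parseval, the numbers $w_\ell=\hat\varphi(\ell)^2$ form a probability distribution on the nonzero integers. Let $H=\lfloor1/(2p)\rfloor$, so $H\ge1/(4p)$. For $1\le|\ell|\le H$ we have $|\sin(\pi\ell p)|\ge2|\ell|p$, so $w_\ell\ge4p/\pi^2$. Therefore
\[
\lambda:=\sum_{1\le|\ell|\le H}w_\ell\ \ge\ \frac2{\pi^2}\ >\ \frac15 .
\]

\textbf{Construction.}
Take $\rho_s,c_s,L$ from Lemma~\ref{lem:extrap}, and set
\[
D=\max\Big\{6400,\ \big\lceil16r\,(160L^2/\eta^2)^{1/r}\big\rceil\Big\}=O(r\eta^{-2/r}).
\]
The seed $\omega$ consists of independent uniform $j(i)\in[D]$ and $u_i\in\T$, for $i\in[N]$. For $z\in\T^D$ define
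\begin{gather*}
x_\omega(z)_i=\chi(z_{j(i)}+u_i),\qquad
\xi_j(z)=\big(\sqrt2\cos2\pi\ell z_j,\ \sqrt2\sin2\pi\ell z_j\big)_{1\le\ell\le H},\\
\Psi(z)=\big(1,\ \lambda^{-1/2}\xi_1(z),\dots,\lambda^{-1/2}\xi_D(z)\big).
\end{gather*}
To sample $(X,\psi)$, draw $z$ uniformly and, independently, draw $s$ with probability $|c_s|/L$. Let $X$ be a $\rho_s$-noisy copy of $x_\omega(z)$, and let $\psi=L\operatorname{sign}(c_s)\Psi(z)$.

\textbf{Properties (P1) and (P2).}
The $\xi_j$ are independent, with mean zero, identity covariance and $|\xi_j|^2=2H\le1/p$. So (P1) holds with $\nu=L^2(1+5D/p)=O(r^5\eta^{-2/r}/p)$.

Since $\lambda^{-1/2}<3$, for each $|v|\le1$ there is a fixed $|v'|\le1$ with $|\langle v,\psi\rangle|=3L\,|\langle v',(1,\xi_1,\dots,\xi_D)\rangle|$. By Lemma~\ref{lem:tail} and \eqref{eq:scale}, (P2) holds with
\[
\tau=3L\,\tau_p\big(\eta/(3L)\big)\le9L^2\tau_p(\eta)=O(r^4\tau_p(\eta)).
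\]

\textbf{A formula for the sketch.}
Let $Q=\sum_sc_sT_{\rho_s}$ and $F(z)=(Qh)(x_\omega(z))$. By construction $A_\omega h=\E_z[F(z)\Psi(z)]$. Writing $\hat F(\alpha)$, $\alpha\in\mathbb Z^D$, for the Fourier coefficients of the real function $F$, we obtain
\begin{equation}\label{eq:norm}
|A_\omega h|^2=|\hat F(0)|^2+\frac1\lambda\sum_{j\in[D]}\ \sum_{1\le|\ell|\le H}|\hat F(\ell\be_j)|^2 .
\end{equation}
We analyze this separately for affine functions and for their orthogonal complement.

\textbf{Affine functions.}
Let $h=h_0+\sum_ih_i\phi_i$. Then $Qh=h$, so
\begin{equation}\label{eq:closed}
\hat F(0)=h_0,\qquad\hat F(\ell\be_j)=\hat\varphi(\ell)\sum_{i:\,j(i)=j}h_ie^{2\pi\ii\ell u_i}\quad(\ell\neq0).
\end{equation}
Put $R(t)=\lambda^{-1}\sum_{1\le|\ell|\le H}w_\ell\cos2\pi\ell t$. It satisfies $R(0)=1$, $|R|\le1$ and $\int_\T R=0$. Substituting \eqref{eq:closed} into \eqref{eq:norm} gives
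\[
|A_\omega h|^2-\|h\|^2=2\sum_{i<i'}h_ih_{i'}\,\mathbf 1[j(i)=j(i')]\,R(u_i-u_{i'}).
\]
The summands for two different pairs are orthogonal: integrate first over a $u_i$ whose index lies in only one of the pairs. So the second moment of the right side is at most $(4/D)\sum_{i<i'}h_i^2h_{i'}^2\le2\|h\|^4/D$. By Markov's inequality,
\begin{equation}\label{eq:low}
\Pr\Big[\big||A_\omega h|-\|h\|\big|>\tfrac1{10}\|h\|\Big]
\le\Pr\Big[\big||A_\omega h|^2-\|h\|^2\big|>\tfrac1{10}\|h\|^2\Big]\le\frac{200}D\le\frac1{32}.
\end{equation}

\textbf{Functions with no affine part.}
Let $\Pi h=0$ and $\|h\|\le1$, and put $G=Qh$. By Lemma~\ref{lem:extrap}, $\hat G_U=0$ for $|U|<2r$, and $\|G\|\le L$.

Fix $z,z'\in\T^D$. Over the choice of $\omega$, the pairs $\big(\phi_i(x_\omega(z)),\phi_i(x_\omega(z'))\big)$ are independent across $i$. Both entries have mean zero, and by Parseval their product has mean $K(z-z')$, where
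\[
K(z)=\frac1D\sum_{j\in[D]}\sum_{\ell\ne0}w_\ell e^{2\pi\ii\ell z_j}.
\]
Consequently $\E_\omega[F(z)F(z')]=\sum_U\hat G_U^2\,K(z-z')^{|U|}$. Now $K$ is the characteristic function of one step of the walk in Lemma~\ref{lem:walk}, with $\ell$ drawn from $(w_\ell)$. Multiplying by $e^{-2\pi\ii\langle\alpha,z-z'\rangle}$ and integrating over $z$ and $z'$ therefore gives
\[
\E_\omega|\hat F(\alpha)|^2=\sum_U\hat G_U^2\,\Pr[Y_{|U|}=\alpha].
\]
The frequencies in \eqref{eq:norm} are distinct, and each has at most one nonzero coordinate. By Lemma~\ref{lem:walk} and the choice of $D$,
\begin{equation}\label{eq:high}
\E_\omega|A_\omega h|^2\le5L^2(16r/D)^r\le\frac{\eta^2}{32},\qquad\text{so}\qquad\Pr\big[|A_\omega h|>\eta\big]\le\frac1{32}.
\end{equation}

\textbf{Property (P3).}
For general $h$, apply \eqref{eq:low} to $\Pi h$ and \eqref{eq:high} to $h-\Pi h$. Since $A_\omega$ is linear, the triangle inequality and a union bound give \eqref{eq:faithful} with probability at least $15/16$.
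\end{proof}

\section{The Full Protocol}\label{app:protocol}

Set $\eta=\sqrt\eps/1000$. Version (a) uses the direct probe, and version (b) uses the hashed probe. In either case let $\nu,\tau$ be the parameters of the probe, and put
\[
n=\lceil\nu/\eta^2\rceil,\qquad k=\big\lceil4(\tau/\eta)\log(2/\delta)\big\rceil .
\]
Let $J$ be the least odd integer with $J\ge32\log(2/\delta)$.

\begin{algorithm}[H]
\caption{Verifying attributions with a probe}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Round 0: $\sP\to\sV$ (version (b) only)}
\State Send $\ba$.
\Statex \textbf{Round 1: $\sV\to\sP$}
\State Independently for each batch $m\in[J]$, draw a seed $\omega_m$ and then $n$ independent pairs $(X_{m,t},\psi_{m,t})$, $t\in[n]$, from the probe with that seed.
\State Send all the subsets $X_{m,t}$.
\Statex \textbf{Round 2: $\sP\to\sV$}
\State Send $y_{m,t}=f(X_{m,t})$ for all $m,t$. In version (a), send $\ba$ as well.
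\Statex \textbf{Round 3: verification by $\sV$}
\State Abort if a message is malformed or some $y_{m,t}\notin[-1,1]$.
\State Draw $k$ independent uniform positions $(m,t)$. Retrain at each, and abort if $f(X_{m,t})\ne y_{m,t}$.
\State For each $m$, compute $\hat\mu_m=\frac1n\sum_ty_{m,t}\psi_{m,t}$ and $d_m=|\hat\mu_m-A_{\omega_m}g_\ba|$.
\State Output $\ba$ if the median of $d_1,\dots,d_J$ is at most $\frac34\sqrt\eps$. Otherwise abort.
\end{algorithmic}
\end{algorithm}

Computing $A_{\omega_m}g_\ba$ takes no retraining. In version (a) it is the coefficient vector of $g_\ba$, and in version (b) it is read off from \eqref{eq:closed}. Because it is computed exactly, we need no bound on the size of $\ba$.

\section{Proof of the Main Theorem}\label{app:proof}

\subsection{Supporting Lemma: Robustness of the Sketch}

\begin{lemma}[Robustness]\label{lem:robust}
Fix a seed $\omega$ of an $(\eta,\nu,\tau)$-probe, and draw $n\ge\nu/\eta^2$ independent pairs $(X_t,\psi_t)$. With probability at least $15/16$ the following holds. For every $y\in[-1,1]^n$ that differs from $(f(X_t))_t$ in at most $\eta n/\tau$ positions,
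\[
\Big|\frac1n\sum_ty_t\psi_t-A_\omega f\Big|\le114\,\eta .
\]
\end{lemma}

\begin{proof}
Let $\zeta(u)=(|u|-\tau)_+$, and define
\[
\Delta=\Big|\frac1n\sum_tf(X_t)\psi_t-A_\omega f\Big|,\qquad
W=\sup_{|v|\le1}\frac1n\sum_t\zeta(\langle v,\psi_t\rangle).
\]
By (P1) and $|f|\le1$, we have $\E\Delta\le\sqrt{\nu/n}\le\eta$. By (P1), (P2) and \eqref{eq:contraction}, we have $\E W\le\eta+2\sqrt{\nu/n}\le3\eta$. Markov's inequality gives $\Delta+2W\le112\eta$ with probability at least $15/16$. This event does not involve $y$.

Now let $y$ be as in the statement, and let $B$ be the set of positions where it is wrong. For $|v|\le1$, the inequality $|u|\le\tau+\zeta(u)$ gives
\[
\Big\langle v,\ \frac1n\sum_t\big(y_t-f(X_t)\big)\psi_t\Big\rangle
\le\frac2n\sum_{t\in B}|\langle v,\psi_t\rangle|
\le\frac{2\tau|B|}n+2W\le2\eta+2W .
\]
Taking the supremum over $v$, the total error is at most $\Delta+2W+2\eta\le114\eta$.
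\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $h=f-g_\ba$. Then $\|h-\Pi h\|=\|f-\Pi f\|\le1$, and $\|\Pi h\|=\sqrt{\err(\ba)}$ by \eqref{eq:pyth}.

Call a batch \emph{good} if the event of Lemma~\ref{lem:robust} holds for it and its seed satisfies \eqref{eq:faithful} for $h$. In version (a), inequality \eqref{eq:faithful} holds for all functions at once, so goodness does not depend on $\ba$, even though $\ba$ is chosen after the challenges. In version (b), $\ba$ is sent before the seeds are drawn, and we condition on it. In both versions the batches are good independently, each with probability at least $7/8$. Let $\mathcal G$ be the event that more than $3J/4$ batches are good. By Hoeffding's inequality,
\begin{equation}\label{eq:good}
\Pr[\mathcal G^c]\le e^{-J/32}\le\delta/2 .
\end{equation}

Call a batch \emph{light} if at most $\eta n/\tau$ of its answers are wrong. If batch $m$ is good and light, then $\big|d_m-|A_{\omega_m}h|\big|\le114\eta$. Together with \eqref{eq:faithful} and $115\eta=0.115\sqrt\eps$, this gives
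\begin{equation}\label{eq:key}
0.9\sqrt{\err(\ba)}-0.115\sqrt\eps\ \le\ d_m\ \le\ 1.1\sqrt{\err(\ba)}+0.115\sqrt\eps .
\end{equation}

\subsubsection*{Completeness}
Suppose the answers are correct and $\err(\ba)\le\eps/4$. All spot-checks pass, and all batches are light. On $\mathcal G$, inequality \eqref{eq:key} gives $d_m\le0.665\sqrt\eps$ for more than half of the batches, so $\sV$ outputs $\ba$. By \eqref{eq:good} this has probability at least $1-\delta/2$.

In version (a), the Prover can obtain such an $\ba$ from the challenges alone. It computes the vectors $\hat\mu_m$ and picks one that is within $228\eta$ of more than half of them. On $\mathcal G$, any good batch qualifies. Any qualifying vector is within $228\eta$ of the vector of some good batch, and hence within $342\eta<\sqrt\eps/2$ of $Af$. The Prover takes $g_\ba$ to be the affine function with this coefficient vector, so $\err(\ba)\le\eps/4$ on $\mathcal G$.

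\subsubsection*{Soundness}
Fix any Prover. Let $\gamma$ be the fraction of its $Jn$ answers that are wrong. This number is determined before the spot-check positions are drawn.

\textbf{Case 1: $\gamma>\eta/(4\tau)$.}
Given everything before the spot-checks, they all pass with probability $(1-\gamma)^k\le e^{-k\eta/(4\tau)}\le\delta/2$.

\textbf{Case 2: $\gamma\le\eta/(4\tau)$.}
At most $J/4$ batches fail to be light. On $\mathcal G$, more than $J/2$ batches are therefore both good and light. If $\err(\ba)>\eps$, then \eqref{eq:key} gives $d_m>0.785\sqrt\eps$ for each of them, and $\sV$ aborts.

\textbf{Combining the cases.}
The Verifier outputs a vector with $\err>\eps$ only if $\mathcal G$ fails, or if Case 1 occurs and all spot-checks pass. The total probability is at most $\delta$.

\subsubsection*{Efficiency}
The Verifier retrains at most $k=O((\tau/\eta)\log(1/\delta))$ times. Since $\eta=\sqrt\eps/1000$ and $p\log(e/p)\le1$, we have $\tau_p(\eta)/\eta=O(\Lambda(p,\eps))$. So $k=O(\Lambda\log(1/\delta))$ in version (a), and $k=O(r^4\Lambda\log(1/\delta))$ in version (b).

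The Prover retrains $Jn=O(\nu\log(1/\delta)/\eps)$ times. Here $\nu=N+1$ in version (a), and $\nu=O(r^5\eps^{-1/r}/p)$ in version (b). \qed

\subsection{Proof of Corollary~\ref{cor:nonint}}

Run version (b) with $r=\lceil\log(e/\eps)\rceil$, so that $\eps^{-1/r}\le e$, and let the Verifier answer its own challenges. This is the same as talking to a Prover who sends $\ba$ and then answers truthfully, so both guarantees carry over. The cost is $Jn=O(r^5\log(1/\delta)/(p\eps))$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

For part (a), we plant a rare event with a large linear part, and let the Prover pretend that it is absent. We first find the event.

\begin{lemma}[A rare event with a large linear part]\label{lem:event}
Let $\eps\le2^{-18}$. There are an integer $u\ge1$ and a nonempty set $\mathcal R\subseteq\pmone^u$ such that, under the $p$-biased distribution, the numbers
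\[
\alpha=\Pr[\mathcal R],\qquad\beta=\E\Big[\mathbf 1_{\mathcal R}\cdot\frac1{\sqrt u}\sum_{i\le u}\phi_i\Big]
\]
satisfy $\beta\ge16\sqrt\eps$ and $\beta/\alpha=\Omega(\sqrt\eps\,\Lambda(p,\eps))$.
\end{lemma}

\begin{proof}
\textbf{Case 1: $p\ge512\eps$.}
Let $u\ge1$ be the largest integer with $p^{2u-1}\ge512\eps$, and let $\mathcal R$ be the event that all $u$ coordinates equal $1$. Then $\alpha=p^u$ and $\beta=p^u\sqrt{u(1-p)/p}$, so $\beta^2\ge p^{2u-1}/2\ge256\eps$. By maximality, $p^{3u}\le p^{2u+1}<512\eps\le\sqrt\eps$. Hence $u\ge\log(1/\eps)/(6\log(1/p))$, and
\[
\Big(\frac\beta\alpha\Big)^2\ge\frac u{2p}\ge\frac{\log(1/\eps)}{12\,p\log(1/p)}\ge\frac{\eps\Lambda^2}{24}.
\]

\textbf{Case 2: $p<512\eps$.}
Let $u=\lceil512\eps/p\rceil$, so that $512\eps\le up\le1024\eps\le1/4$. Let $\mathcal R$ be the event that some coordinate equals $1$. Then $\alpha\le up$. Since $\sum_i\phi_i$ has mean zero, we can compute $\beta$ on the complement of $\mathcal R$:
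\[
\beta=(1-p)^u\sqrt{up/(1-p)}\ge\tfrac34\sqrt{up}.
\]
So $\beta^2\ge288\eps$, and $(\beta/\alpha)^2\ge9/(16up)\ge1/(2048\eps)\ge\eps\Lambda^2/2048$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\textbf{A random model output function.}
Take $u,\mathcal R,\alpha,\beta$ from Lemma~\ref{lem:event}; none of them depends on $N$. Put $\theta=8\sqrt\eps/\beta\le1/2$. Let $\Gamma$ be the set of $x\in\pmone^N$ whose fraction of coordinates equal to $1$ is within $N^{-1/3}$ of $p$. By Chebyshev's inequality, $\cB_p(\Gamma^c)\to0$ as $N\to\infty$.

Draw a uniformly random tuple $I$ of $u$ distinct indices, and let $\mathcal R_I=\{x\in\Gamma:x_I\in\mathcal R\}$. Independently for each $x\in\mathcal R_I$, set $f(x)=1$ with probability $\theta$. Set all other values of $f$ to $0$.

As $N\to\infty$, the law of $x_I$ converges to the $p$-biased law on $\pmone^u$, uniformly over $x\in\Gamma$. So for large $N$,
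\begin{equation}\label{eq:hidden}
\Pr_I[x\in\mathcal R_I]\le2\alpha\qquad\text{for every }x\in\pmone^N .
\end{equation}

\textbf{Its linear part is large.}
Condition on $I$, and choose any set $I'$ of $u$ indices disjoint from $I$. The function
\[
g=\frac1{\sqrt{2u}}\Big(\sum_{i\in I}\phi_i-\sum_{i\in I'}\phi_i\Big)
\]
has norm one and lies in the span of $x_1,\dots,x_N$. By Cauchy--Schwarz, for large $N$,
\[
\E_f\langle f,g\rangle\ge\theta\Big(\frac\beta{\sqrt2}-\sqrt{\cB_p(\Gamma^c)}\Big)\ge4\sqrt\eps .
\]
Also $\operatorname{Var}_f\langle f,g\rangle\le\sum_x\cB_p(x)^2g(x)^2\le(1-p)^N$. So for large $N$, except with probability at most $\delta$, we have $\langle f,g\rangle>2\sqrt\eps$. In that case the optimal predictor for $f$, with or without an intercept, has norm greater than $2\sqrt\eps$.

\textbf{The cheating Prover.}
Let $\sP_0$ be the honest Prover's strategy for the zero function, and run the protocol on the zero function. Let $\mathcal Q$ be the set of inputs that the Verifier evaluates, and let $\kappa=\E|\mathcal Q|$. Let $\mathcal E$ be the event that the Verifier outputs some $\ba$ with $\|g_\ba\|\le\sqrt\eps$. By completeness, $\Pr[\mathcal E]\ge1-\delta$.

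Draw $f$ independently of this run. By $1-\theta\ge e^{-2\theta}$, Jensen's inequality and \eqref{eq:hidden},
\[
\Pr\big[f|_{\mathcal Q}=0\ \big|\ \text{the run}\big]=\E_I(1-\theta)^{|\mathcal Q\cap\mathcal R_I|}\ge e^{-4\theta\alpha|\mathcal Q|}.
\]
Since $\E[|\mathcal Q|\mid\mathcal E]\le\kappa/(1-\delta)$, a second use of Jensen's inequality gives
\begin{equation}\label{eq:miss}
\Pr\big[\mathcal E\text{ and }f|_{\mathcal Q}=0\big]\ge(1-\delta)\exp\Big(-\frac{4\theta\alpha\kappa}{1-\delta}\Big).
\end{equation}

On this event, the Verifier behaves identically when it has access to $f$ and talks to $\sP_0$ with the same coins. It thus outputs an $\ba$ with $\|g_\ba\|\le\sqrt\eps$. If the optimal predictor for $f$ has norm greater than $2\sqrt\eps$, this output has $\err>\eps$. By soundness, applied to each $f$, the left side of \eqref{eq:miss} is therefore at most $\delta+\delta$. Rearranging and using $\delta\le1/8$,
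\[
\kappa\ge\frac{1-\delta}{4\theta\alpha}\log\frac{1-\delta}{2\delta}
=\Omega\Big(\frac\beta{\alpha\sqrt\eps}\log\frac1\delta\Big)=\Omega\big(\Lambda(p,\eps)\log(1/\delta)\big).\qedhere
\]
\end{proof}

Part (b) is the standard reduction from distinguishing two coins. \citet{CMP} prove an analogous bound for Hamming weight.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the values $f(x)\in\pmone$ be independent with common mean $\mu\in\{0,2\sqrt\eps\}$, and give the Prover $\ba=0$. Each coefficient of $\Pi f$ has variance at most $(1-p)^N$, so $\E\|\Pi f-\mu\|^2\le(N+1)(1-p)^N$. For large $N$ it follows that, except with probability $\delta/2$, we have $\err(0)\le\eps/4$ when $\mu=0$ and $\err(0)>\eps$ when $\mu=2\sqrt\eps$.

Simulate both parties, and guess $\mu=0$ exactly when the Verifier outputs the zero vector. By tolerance and soundness, the two error probabilities of this test sum to at most $3\delta$. If the parties make at most $q$ evaluations in total, the test sees at most $q$ independent coins. Each has Kullback--Leibler divergence $-\frac12\log(1-4\eps)\le4\eps$ between the two hypotheses. The Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $3\delta\ge\frac12e^{-4\eps q}$, and $q\ge\log(1/(6\delta))/(4\eps)=\Omega(\log(1/\delta)/\eps)$.
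\end{proof}

\section{Verifying Attributions for Multiple Outputs}\label{app:multi}

Suppose that one retraining on $x$ reveals $Z$ values $f_1(x),\dots,f_Z(x)\in[-1,1]$, such as the model's outputs at $Z$ test points. The Prover submits one attribution vector for each. We define the error of such a list as the largest of its $Z$ sub-optimalities.

\begin{theorem}\label{thm:multi}
Both parts of Theorem~\ref{thm:main} hold for $Z$ outputs, with the same number of messages and the same number of Verifier retrainings. In the Prover's cost, $\log(1/\delta)$ is replaced by $\log(Z/\delta)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with one list of challenges, the same $n$ and $k$, and $J$ the least odd integer with $J\ge32\log(2Z/\delta)$. Each answer is now a vector of $Z$ values, and it counts as wrong if any entry is wrong. A spot-check compares all $Z$ entries using one retraining. The Verifier accepts if the spot-checks and all $Z$ median tests pass.

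By \eqref{eq:good} and a union bound, the events $\mathcal G$ for all $Z$ outputs hold together with probability at least $1-\delta/2$. This gives completeness. Case 1 of the soundness proof is unchanged, because it depends only on $k$ and the fraction of wrong answers. In Case 2, each output has a fraction at most $\eta/(4\tau)$ of wrong values, so the argument applies to each output separately.
\end{proof}

\end{document}
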